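\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dist}{\mathrm{dist}}

\title{Semidefinite Relaxation for Joint User Grouping and Multicast Beamforming: The Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, including the leading constant, how well the mixed binary quadratically constrained quadratic program (MBQCQP) of Xu and Hong can be approximated when many time slots are available. The problem asks for $Q$ beams of least total power such that each of $M$ users is served by at least $P$ of them. For $P=1$, complex channels and $Q\ge\log_2M$, semidefinite programming (SDP) relaxation with Gaussian rounding has ratio $(1+o(1))\ln M/(\ln 2)^2$. We prove that no polynomial-time algorithm improves this ratio by any constant factor, unless NP has randomized quasi-polynomial-time algorithms. More generally, we obtain an explicit sharp threshold, for real and for complex channels, whenever $Q-P\ge(\ln M)^{1/2+c}$ and $\ln P\le(\ln M)^{1/2-c}$ for some $c>0$. The threshold is also the worst-case gap of the SDP relaxation, and i.i.d.\ Gaussian channels attain it.

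\medskip\noindent\emph{Key words:} nonconvex quadratically constrained quadratic programming; semidefinite relaxation; hardness of approximation; Gaussian order statistics
\end{abstract}

\section{Introduction}
We study an MBQCQP in which binary variables assign users to time slots and continuous variables describe one transmit beam per slot. Our aim is to find the best approximation ratio available to any efficient algorithm, and to compare it with the ratio of SDP relaxation.

\medskip\noindent\textbf{The model.}
Let $\F$ be $\R$ or $\C$. Given nonzero vectors $h_1,\dots,h_M\in\F^N$ and integers $1\le P\le Q$, consider
\begin{align}
\min_{w_q\in\F^N,\ \beta_i^{(q)}\in\{0,1\}}\quad&\sum_{q=1}^Q\|w_q\|^2\nonumber\\
\text{s.t.}\quad&|h_i^Hw_q|^2\ge\beta_i^{(q)},\quad i=1,\dots,M,\ q=1,\dots,Q,\tag{P}\label{P}\\
&\sum_{q=1}^Q\beta_i^{(q)}\ge P,\quad i=1,\dots,M.\nonumber
\end{align}
Write $v^{\rm P}$ for the optimal value. This is the second model of Xu and Hong (2014) with a common priority $P$. Their first model is the case $P=1$, $Q=2$.

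The problem describes a base station with $N$ antennas that sends one message to $M$ users. Here $h_i$ is the normalized channel of user $i$, and $w_q$ is the beam of slot $q$. A single beam becomes very expensive as $M$ grows, and scheduling is meant to remove this expense. It is therefore natural to let $Q$ grow with $M$. Does the problem then have a constant-factor approximation? If not, can some method do better than SDP relaxation?

The single-slot problem is NP-hard (Sidiropoulos et al.\ 2006). Its worst-case SDP gap has order $M^2$ over $\R$ and $M$ over $\C$ (Luo et al.\ 2007). In the real case Karnin et al.\ (2011) excluded an approximation scheme unless P $=$ NP. Wu et al.\ (2013) obtained the ratio $O(\sqrt M)$ for rank-two beamforming, and Xu et al.\ (2013) treated one slot with user selection.

For \eqref{P}, Xu and Hong (2014) proved the ratios $27M^2P^2(Q-P+1)/\pi$ over $\R$ and $12MP(Q-P+1)/\sqrt\pi$ over $\C$. The closest later work is by Zhou et al.\ (2017), for $P=1$ over $\C$. They draw the beams before assigning the users, and state the bound $5M^{1/Q}$. Each of their $Q$ covariance matrices is feasible for the single-slot relaxation, so the total trace is $Q$ times the SDP value. Relative to the SDP value their bound thus reads $5QM^{1/Q}$, and Theorem~\ref{thm:gauss} shows that the factor $Q$ cannot be dropped. These papers give no inapproximability bound for a growing number of slots.

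\medskip\noindent\textbf{Our Contributions.}
Let $g$ be a standard Gaussian in $\F$. Put $G(t)=\Prob(|g|^2\ge t)$ and $F=1-G$. For $0<p<1$ define
\begin{equation}\label{eq:rho}
\begin{gathered}
\Phi_k(t)=\Prob\big(\mathrm{Binomial}(k,G(t))<P\big),\\
\Gamma(p)=\min\{k/t:\ P\le k\le Q,\ t>0,\ \Phi_k(t)\le p\},\qquad \rho=\Gamma(1/M)/P .
\end{gathered}
\end{equation}
Thus $\Gamma(p)$ is the least total power with which orthogonal beams of equal norm serve a Gaussian user with probability $1-p$. In the range \eqref{eq:range} below, we show that three quantities all equal $(1+o(1))\rho$:
\begin{itemize}
\item the ratio of SDP relaxation with Gaussian rounding (Theorem~\ref{thm:alg});
\item the best ratio of any polynomial-time algorithm, unless NP has randomized quasi-polynomial-time algorithms (Theorem~\ref{thm:hard});
\item the worst-case SDP gap, which i.i.d.\ Gaussian channels attain (Theorem~\ref{thm:gauss}).
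\end{itemize}
The second statement is the main result. With $P=1$ and unlimited slots, the threshold is $\kappa\ln M$, where $\kappa=1/(\ln2)^2\approx2.08$ over $\C$ and $\kappa\approx2.61$ over $\R$. This is a counterpart of the $\ln M$ threshold for set cover (Feige 1998), with a different constant.

Two ingredients give the lower bounds. The first extends the inequality of \v Sid\'ak (1967), at a polynomial loss, from the largest coordinate of a Gaussian vector to the $P$th largest. It shows that correlated beams and unequal powers give no asymptotic advantage. (Litvak and Tikhomirov (2018) prove a different comparison, for expected sums of order statistics.) The second is a linear map built from a Boolean formula, whose outputs can be coordinate vectors if the formula is satisfiable and are spread out otherwise. Random signs separate these two cases through the central limit theorem, an idea we take from Guruswami et al.\ (2016) and Bri\"et et al.\ (2017). Those reductions use smooth label cover with constant parameters. We must treat many beams at once and events of probability about $1/M$, so we build the map directly from parallel repetition.

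\medskip\noindent\textbf{Notations.}
The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote Euclidean and Frobenius norms, and $H$ and $T$ denote conjugate transpose and transpose. A standard Gaussian vector has independent centered entries with $\E|g|^2=1$, circularly symmetric if $\F=\C$. A \emph{random sign vector} has independent entries uniform on $\{\pm1\}$ if $\F=\R$, and on $\{\pm1,\pm\mathrm i\}$ if $\F=\C$. In both fields,
\begin{equation}\label{eq:F}
\tfrac12\min\{t,1\}\le F(t)\le\sqrt t .
\end{equation}

\section{Approximation Algorithm and Approximation Ratio Analysis}
Fix $c\in(0,1/2)$. Throughout, $P=P(M)$ and $Q=Q(M)$ are computable in time polynomial in $M$, and
\begin{equation}\label{eq:range}
\ln P\le(\ln M)^{1/2-c},\qquad P+(\ln M)^{1/2+c}\le Q\le M^2 .
\end{equation}
More than $MP$ slots are never needed, so $Q=M^2$ represents unlimited slots. All limits are taken as $M\to\infty$, and $M$ is assumed large. We write
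\[
\ell=(\ln M)^{1/2-c},\qquad L=\max\{\Gamma(1/M),\ \ln M\}.
\]

\subsection{The Algorithm for (P) and Its Approximation Ratio}
We use the relaxation
\begin{equation}\tag{SDP}\label{SDP}
v^{\rm SDP}=\min\{\Tr X:\ X\succeq0,\ h_i^HXh_i\ge P,\ i=1,\dots,M\}.
\end{equation}
Taking $X=\sum_qw_qw_q^H$ shows that $v^{\rm SDP}\le v^{\rm P}$. The relaxation of Xu and Hong, which has one matrix per slot, has the same value. In one direction, add their matrices. In the other, use $X/Q$ in every slot and set the relaxed binary variables to $P/Q$.

Table~\ref{tab} adapts the rounding of Zhou et al.\ (2017) to general $P$, and also optimizes the number of active slots.

\begin{table}[ht]
\centering
\caption{The Randomization Procedure}\label{tab}
\smallskip
\begin{tabular}{|lp{0.82\textwidth}|}
\hline
S0:& Compute an optimal solution $X$ of \eqref{SDP}.\\
S1:& Draw independent centered Gaussian vectors $\xi_1,\dots,\xi_Q$ with covariance $X$.\\
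S2:& For $k=P,\dots,Q$, let $s_k$ be the minimum over $i$ of the $P$th largest of $|h_i^H\xi_1|^2,\dots,|h_i^H\xi_k|^2$. Form a candidate with $w_q=\xi_q/\sqrt{s_k}$ for $q\le k$ and $w_q=0$ for $q>k$. Give each user its $P$ best slots.\\
S3:& Run S1 and S2 independently $\lceil4\ln^2M\rceil$ times. Return the cheapest candidate.\\
\hline
\end{tabular}
\end{table}

Every candidate is almost surely feasible. We first show that $\Gamma$ is insensitive to moderate changes in its argument.

\begin{lemma}\label{lem:stable}
We have $\ln L=O(\ell)$. If $|\ln(Mp)|=O(\sqrt{\ln M})$, then $\Gamma(p)=(1+o(1))P\rho$.
\end{lemma}
\begin{proof}
Let $j=\lceil(\ln M)^{1/2+c}\rceil$ and $k=P+j-1\le Q$. By \eqref{eq:F}, $\Phi_k(t)\le\binom kjF(t)^j\le(k\sqrt t)^j$. Hence $\Gamma(1/M)\le k^3M^{2/j}$, which proves the first claim.

The density of $|g|^2$ is proportional to $t^{b-1}e^{-bt}$, with $b=1/2$ over $\R$ and $b=1$ over $\C$. So $\ln|g|^2$ has a log-concave density. A log-concave density has log-concave distribution and survival functions. The density of the $P$th largest of $k$ independent copies of $\ln|g|^2$ is proportional to a product of powers of these three functions, so it is log-concave. Its distribution function $u\mapsto\Phi_k(e^u)$ is therefore log-concave too.

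Let $0<p_2\le p_1\le1/4$, and let $(k,t)$ attain $\Gamma(p_1)$. The function $\phi(u)=\ln(2\Phi_k(2ke^{-u}))$ is concave. Markov's inequality and a union bound give $\phi(0)\ge0$. At $u_0=\ln(2k/t)$ we have $\phi(u_0)=\ln(2p_1)<0$, so $u_0>0$. For $\lambda=\ln(2p_2)/\ln(2p_1)\ge1$, concavity gives $\phi(\lambda u_0)\le\lambda\phi(u_0)=\ln(2p_2)$. Therefore
\[
\ln(2\Gamma(p_1))\le\ln(2\Gamma(p_2))\le\lambda\ln(2\Gamma(p_1)).
\]
Apply this with $\{p_1,p_2\}=\{p,1/M\}$. Then $\lambda-1=O(1/\sqrt{\ln M})$ and $\ln(2\Gamma(p_1))=O(\ell)$, and their product tends to zero.
\end{proof}

\begin{theorem}\label{thm:alg}
For every instance, with probability at least $1-1/M$, the procedure in Table~\ref{tab} returns a feasible solution of cost at most $(1+o(1))\rho\,v^{\rm SDP}$. The $o(1)$ term does not depend on $N$ or on the channels.
\end{theorem}
\begin{proof}
Put $\eta=1/\ln M$ and $p=\eta/(4M)$, and let $(k,t)$ attain $\Gamma(p)$. For each $i$, the variables $h_i^H\xi_q$ are independent Gaussians of variance at least $P$. Hence $\Prob(s_k<Pt)\le M\Phi_k(t)\le\eta/4$. By Markov's inequality, $\sum_{q\le k}\|\xi_q\|^2\le(1+\eta)k\,\Tr X$ with probability at least $\eta/2$. So one trial has probability at least $\eta/4$ of producing cost at most $(1+\eta)\Gamma(p)v^{\rm SDP}/P$. All trials fail with probability at most $1/M$. Now apply Lemma~\ref{lem:stable}.
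\end{proof}

The ratio takes a simple form in the main regimes.

\begin{proposition}\label{prop:values}
Let $1/\kappa=\max_{t>0}t\ln(1/F(t))$.
\begin{enumerate}
\item[(a)] If $P=o(\ln M)$ and $Q/\ln M\to\infty$, then $\rho\sim\kappa(\ln M)/P$. Over $\C$ we have $\kappa=1/(\ln2)^2$, and for $P=1$ it suffices that $Q\ge\log_2M$.
\item[(b)] If $P=1$ and $Q=o(\ln M)$, then $\rho\sim QM^{1/Q}$ over $\C$ and $\rho\sim\frac2\pi QM^{2/Q}$ over $\R$.
\item[(c)] If $\F=\C$, $P/\ln M\to\infty$ and $Q\ge3P$, then $\rho\to e$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Since $\Phi_k(t)\ge F(t)^k$, the condition $\Phi_k(t)\le1/M$ forces $k/t\ge\kappa\ln M$. Conversely, take the maximizing $t$ and $k=\lceil(1+\epsilon)\ln M/\ln(1/F(t))\rceil$. Then
\[
\Phi_k(t)\le\binom k{P-1}F(t)^{k-P+1}=M^{-1-\epsilon+o(1)}.
\]
Over $\C$, putting $x=e^{-t}$ turns the maximand into $\ln x\,\ln(1-x)$, which is largest at $x=1/2$. For $P=1$ one can then take $k=\lceil\log_2M\rceil$.

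(b) Here $\Phi_k=F^k$, and $M^{-1/k}\to0$ uniformly in $k\le Q$. As $t\to0$, $F(t)\sim t$ over $\C$ and $F(t)\sim\sqrt{2t/\pi}$ over $\R$. Both $kM^{1/k}$ and $kM^{2/k}$ decrease for $k\le\ln M$.

(c) If $\Phi_k(t)\le1/M$, Markov's inequality gives $ke^{-t}\ge(1-1/M)P$. Hence $k/(Pt)\ge(1-1/M)e$. Conversely, take $t=1$ and $k=\lceil(1+\epsilon)eP\rceil$ with $\epsilon$ small, and use Chernoff's bound.
\end{proof}

\subsection{The Power Needed to Serve Random Users}
We now show that beams of total power slightly below $P\rho$ cannot serve a large random sample of users. The first lemma reduces unequal powers to equal ones. For $\theta,s>0$, let
\[
J_\theta(s)=-\ln\big(1-(1-e^{-\theta})G(1/s)\big),\qquad J_\theta(0)=0.
\]

\begin{lemma}\label{lem:equal}
If $s_1,\dots,s_m\ge0$ have sum $\sigma\le L$, there are an integer $0\le k\le m$ and a number $s>0$ such that $ks\le\sigma$ and $\sum_qJ_\theta(s_q)\le kJ_\theta(s)+\ln(2L)$.
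\end{lemma}
\begin{proof}
Write $a=1-e^{-\theta}$, $t=1/s$, $f(t)=F'(t)\propto t^{b-1}e^{-bt}$ and $D(t)=b+1-bt$. Then
\[
J_\theta'(s)=\frac{at^2f(t)}{1-aG(t)},\qquad
\frac{d}{dt}\ln J'_\theta(1/t)=\frac{D(t)}t-\frac{af(t)}{1-aG(t)}.
\]
The last expression is negative where $D\le0$. Where $D>0$ it has the sign of $1/a-R(t)$, with $R=G+tf/D$. We have $R(0+)=1<1/a$ and $R'=(2bt-b-1)f/D^2$, and $R\to\infty$ as $D\downarrow0$. So the sign changes exactly once, from positive to negative. Consequently, for some $s_0>0$, the function $J_\theta$ is strictly convex on $[0,s_0]$ and strictly concave on $[s_0,\infty)$.

Maximize $\sum_qJ_\theta(s_q)$ over nonnegative vectors with sum $\sigma$. At a maximizer, at most one coordinate lies in $(0,s_0)$, and all coordinates in $[s_0,\infty)$ are equal. The exceptional coordinate contributes at most $J_\theta(L)\le-\ln F(1/L)\le\ln(2L)$.
\end{proof}

The next lemma uses two known facts about the standard Gaussian measure $\gamma$ on $\F^d$. First, $\gamma(D\cap D')\ge\gamma(D)\gamma(D')$ for closed symmetric convex sets (Royen 2014). Second, if $\gamma$ is conditioned on a convex set of positive measure, then $\mathrm{Var}\,\psi\le\E\|\nabla\psi\|^2$ for every real Lipschitz function $\psi$ (Brascamp and Lieb 1976).

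\begin{lemma}\label{lem:order}
Let $1\le m\le Q$, $0<\zeta\le1$ and $1/M\le p<1$. Let $z_q=a_q^Hg$ for $q=1,\dots,m$, where $g$ is standard Gaussian in $\F^d$ and $\sum_q\|a_q\|^2<\Gamma(p)$. Then
\[
\Prob\big(\#\{q:|z_q|\ge1+\zeta\}<P\big)\ge\frac{\zeta^2p}{400\,m^4L^4}.
\]
\end{lemma}
\begin{proof}
Note that $\sum_q\|a_q\|^2\le L$. Define a smoothed count and a cutoff by
\[
\widetilde n=\sum_q\min\{1,(|z_q|-1)_+/\zeta\},\qquad \psi=\min\{1,(P-\widetilde n)_+\}.
\]
The event in the lemma contains $\{\psi>0\}$, so we may assume $\E\psi<1/(4L)$. We bound the probability of the smaller event $A=\{0<\psi<1\}$.

For $S\subseteq\{1,\dots,m\}$, let $D_S=\{|z_q|\le1\text{ for all }q\in S\}$, and let $\gamma_S$ be $\gamma$ conditioned on $D_S$. Put $f_q=\gamma(D_{\{q\}})$. By \eqref{eq:F}, $f_q\ge1/(2L)$.

\emph{Step 1: every chain contains a set $S$ for which $\gamma_S(A)$ is not small.}
Consider a chain from $\emptyset$ to $\{1,\dots,m\}$ that adds one element at a time. Let $\alpha(S)=\int\psi\,d\gamma_S$. Along the chain, $\alpha$ starts below $1/(4L)$ and ends at $1$. The correlation inequality gives $\gamma_S(D_{\{q\}})\ge f_q$, so $\alpha(S\cup\{q\})\le2L\,\alpha(S)$. The first set with $\alpha(S)\ge1/(4L)$ thus has $\alpha(S)\le1/2$, and it is not an end of the chain.

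The function $\psi$ is $(\sqrt{mL}/\zeta)$-Lipschitz in $g$, and its gradient vanishes almost everywhere outside $A$. For the set just found,
\[
\frac1{8L}\le\alpha(S)(1-\alpha(S))=\mathrm{Var}_{\gamma_S}\psi+\int\psi(1-\psi)\,d\gamma_S\le\Big(\frac{mL}{\zeta^2}+1\Big)\gamma_S(A).
\]
Hence $\gamma_S(A)\ge\zeta^2/(16mL^2)$.

\emph{Step 2: a random chain.}
Take independent real variables $T_q$ with $\Prob(T_q\le u)=e^uf_q/(1+e^uf_q)$, and put $S(u)=\{q:T_q\le u\}$. Let $R=\ln(12mL)\le3mL$. The probability that some $|T_q|$ exceeds $R$ is at most $3mLe^{-R}=1/4$. Each $T_q$ has density at most $1/4$, so the probability that some two are within $m^{-2}$ of each other is also at most $1/4$.

Outside these two events, $S(u)$ equals the set from Step 1 on a subinterval of $[-R,R]$ of length at least $m^{-2}$. Averaging over $[-R,R]$, we find a fixed $u$ with
\begin{equation}\label{eq:chain}
\E\,\gamma_{S(u)}(A)\ge\frac1{4Rm^2}\cdot\frac{\zeta^2}{16mL^2}\ge\frac{\zeta^2}{192\,m^4L^3}.
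\end{equation}

\emph{Step 3: comparison with independent coordinates.}
Put $\lambda=e^u$, $\theta=\ln(1+\lambda)$ and $n^+=\#\{q:|z_q|>1\}$. On $A$ we have $n^+\ge\widetilde n>P-1$, so $n^+\ge P$. Also
\[
e^{-\theta n^+}=e^{-\theta m}\sum_S\lambda^{|S|}\mathbf 1_{D_S},\qquad \gamma(D_S)\ge\prod_{q\in S}f_q.
\]
Integrating the identity over $A$ gives
\[
e^{-\theta P}\gamma(A)\ge e^{-\theta m}\sum_S\Big(\prod_{q\in S}\lambda f_q\Big)\gamma_S(A)
=\Big(\prod_qe^{-\theta}(1+\lambda f_q)\Big)\,\E\,\gamma_{S(u)}(A).
\]
The last product equals $\exp(-\sum_qJ_\theta(\|a_q\|^2))$. By Lemma~\ref{lem:equal} it is at least $e^{-kJ_\theta(s)}/(2L)$, for some $k\le Q$ and $s>0$ with $ks<\Gamma(p)$.

The exponential Markov inequality gives $e^{\theta P-kJ_\theta(s)}\ge\Phi_k(1/s)$. If $k<P$, then $\Phi_k(1/s)=1$. Otherwise $\Phi_k(1/s)>p$ by the definition of $\Gamma(p)$. Thus $\gamma(A)\ge\frac p{2L}\E\,\gamma_{S(u)}(A)$, and \eqref{eq:chain} completes the proof.
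\end{proof}

We next pass from Gaussians to signs. The probabilities involved are too small for an ordinary additive error bound, so we use Lindeberg's replacement method with a multiplicative error.

\begin{lemma}\label{lem:clt}
Let $V\in\F^{d\times m}$ have $\|V\|_F^2\le L$ and all row norms at most $\tau$. Let $0<K\le1/\tau$, $\zeta>0$ and $\delta=4^me^{1-K\zeta/4}$. If $x$ is a random sign vector and $g$ is standard Gaussian, then for every nonempty Borel set $B\subseteq\F^m$,
\[
(1-\delta)\,\Prob(V^Tg\in B)\le e^{C_0K^3\tau L}\Big(\Prob\big(\dist(V^Tx,B)<\zeta\big)+\delta\Big),
\]
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Regard $\F^m$ as a real space of dimension at most $2m$. Let $Y$ have density proportional to $\exp(-\sqrt{1+K^2\|y\|^2})$. Then
\[
\E e^{K\|Y\|/2}\le\frac{\int e^{-\|y\|/2}\,dy}{\int e^{-1-\|y\|}\,dy}\le e\,4^m,
\]
so $\Prob(\|Y\|\ge\zeta/2)\le\delta$. Define $\Psi(y)=\Prob(\dist(y+Y,B)<\zeta/2)$. We have $\Psi\ge1-\delta$ on $B$, and $\Psi(y)\le\delta$ when $\dist(y,B)\ge\zeta$.

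In any unit direction, the first three derivatives of $\sqrt{1+\|y\|^2}$ are bounded by $1$, $1$ and $3$. The density of $Y$ therefore satisfies the following two bounds, and $\Psi$ inherits them by integration:
\[
\Psi(y+v)\le e^{K\|v\|}\Psi(y),\qquad|\partial_v^3\Psi(y)|\le7K^3\|v\|^3\Psi(y).
\]
Let $v$ be the $j$th row of $V$, so $K\|v\|\le1$. As real random vectors, $x_j$ and $g_j$ have the same mean and covariance. Taylor's formula and the two bounds give, for every $y$,
\[
|\E\Psi(y+g_jv)-\E\Psi(y+x_jv)|\le C_1K^3\|v\|^3\Psi(y)\le eC_1K^3\|v\|^3\,\E\Psi(y+x_jv),
\]
where $C_1=\frac76(e+\E|g_j|^3e^{|g_j|})$. Replace the coordinates one at a time. The cubes of the row norms sum to at most $\tau L$, so $\E\Psi(V^Tg)\le\exp(eC_1K^3\tau L)\,\E\Psi(V^Tx)$. This implies the lemma.
\end{proof}

Say that a matrix $V$ \emph{misses} a vector $x$ if fewer than $P$ entries of $V^Tx$ have modulus at least $1$.

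\begin{lemma}\label{lem:sample}
Let $d\ge1$ and $1\le n_0\le M$ satisfy $\ln(dM/n_0)=O(\sqrt{\ln M})$. There is a number $\Gamma^*\le L$, with $\Gamma^*=(1-o(1))P\rho$, such that each of the following holds with probability at least $1-M^{-2}$.
\begin{enumerate}
\item[(a)] Among $n_0$ independent random sign vectors in $\F^d$, every $V\in\F^{d\times Q}$ with $\|V\|_F^2\le\Gamma^*$ and all row norms at most $L^{-14}$ misses at least one.
\item[(b)] Among $n_0$ independent standard Gaussian vectors in $\F^d$, either one has squared norm greater than $2d$, or every $V\in\F^{d\times Q}$ with $\|V\|_F^2\le\Gamma^*$ misses at least one.
\end{enumerate}
\end{lemma}
\begin{proof}
Put
\[
\zeta=1/L,\qquad\epsilon=d^3L^3/n_0\ge1/M,\qquad p=L^{15}\epsilon,\qquad\Gamma^*=(1-5\zeta)\Gamma(p).
\]
Lemma~\ref{lem:stable} gives the stated size of $\Gamma^*$. In both parts we may restrict attention to samples of squared norm at most $2d$. A column of squared norm below $1/(2d)$ never produces an entry of modulus at least $1$ on such a sample, so we may delete it. It therefore suffices to treat matrices with at most $\min\{Q,2dL\}$ columns.

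\emph{Step 1: a fixed such $V$ misses one random vector with probability at least $\epsilon$.}
Call a column small if its squared norm $\sigma^2$ is at most $1/(24\ln M)$. Apply Hoeffding's bound, or the Gaussian tail bound, to real and imaginary parts. The entry produced by a small column has modulus at least $1$ with probability at most $4e^{-1/(4\sigma^2)}\le32\sigma^2M^{-3}$. These probabilities sum to at most $32LM^{-3}\le\epsilon$.

The other columns form a matrix $V_0$ with $m\le24L^2$ columns. It is enough to show that $V_0$ misses the random vector with probability at least $2\epsilon$, and we may assume $m\ge1$. Let
\[
B=\{y\in\F^m:\#\{q:|y_q|\ge1-\zeta\}<P\}.
\]
The matrix $\frac{1+\zeta}{1-\zeta}V_0$ has squared Frobenius norm less than $\Gamma(p)$. Lemma~\ref{lem:order} gives
\[
\Prob(V_0^Tg\in B)\ge\frac{p}{400\cdot24^4L^{14}}\ge4\epsilon .
\]
This settles the Gaussian case. For signs, use Lemma~\ref{lem:clt} with $\tau=L^{-14}$ and $K=L^4$. Then $K^3\tau L=1/L$ and $\delta\le e^{-2L}\le M^{-2}$. So $\dist(V_0^Tx,B)<\zeta$ with probability at least $2\epsilon$, and on this event $V_0$ misses $x$.

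\emph{Step 2: all $V$ at once.}
We use the $\epsilon$-net theorem (Haussler and Welzl 1987, Blumer et al.\ 1989). Suppose a family of sets cuts out at most $\Delta$ subsets of any $2n_0$ points, and $n_0\ge8/\epsilon$. Then $n_0$ independent samples meet every member of probability at least $\epsilon$, except with probability at most $2\Delta\,2^{-\epsilon n_0/2}$.

Our sets are $\{x:V\text{ misses }x\}$. They form a semialgebraic family, so there is no measurability issue. For one column $v$, the condition $|v^Tx|^2\ge1$ is a halfspace in the at most $d^2$ real coordinates of $xx^H$. Such halfspaces cut out at most $(2n_0+1)^{d^2+1}$ subsets. Hence
\[
\Delta\le(2n_0+1)^{2dL(d^2+1)}\le2^{8d^3L^2}.
\]
Since $\epsilon n_0=d^3L^3$, the failure probability is at most $M^{-2}$.
\end{proof}

\subsection{Hardness of Improving the Approximation Ratio}
The row condition in Lemma~\ref{lem:sample}(a) is essential, because a single coordinate vector serves every sign vector at unit cost. The reduction makes this cheap solution available only when a formula is satisfiable.

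Consider a 3-CNF formula with $n$ clauses, each on three distinct variables, with truth values written as $\pm1$. In the \emph{clause--variable game}, a uniformly random clause and a uniformly random variable of that clause are chosen. One player sees the clause and returns one of its seven satisfying assignments. The other sees the variable and returns a value. They win if the answers agree.

We use the following standard consequence of the PCP theorem (Arora et al.\ 1998) and parallel repetition (Raz 1998); see Feige (1998, Section 2). There are a constant $\nu<1$ and a polynomial-time reduction from SAT to such formulas with two properties. A satisfiable input gives a satisfiable formula (the \emph{yes case}). An unsatisfiable input gives a formula for which, for every $j$, the players win $j$ parallel rounds with probability at most $\nu^j$ (the \emph{no case}).

We encode answers by Walsh characters, as in the Hadamard-code verifier of Khot (2001). Let $\Omega_1$ consist of the $24n$ triples $(C,S,i)$, where $C$ is a clause, $S\subseteq\{1,2,3\}$ and $i\in\{1,2,3\}$. Call a triple \emph{shared} if $S\subseteq\{i\}$. Partition $\Omega_1$ into classes as follows. Two shared triples $(C,S,i)$ and $(C',S',i')$ are in the same class if $|S|=|S'|$ and the $i$th variable of $C$ is the $i'$th variable of $C'$. Every other triple is alone in its class.

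For an integer $r\ge1$, give $\Omega=\Omega_1^r$ the product partition and the uniform measure. For $w:\Omega\to\F^Q$, write $\|w\|_\Omega^2=\E\|w(\omega)\|^2$. Let $\Pi$ be the orthogonal projection that averages over each class.

A point $\omega=((C_j,S_j,i_j))_{j\le r}$ has a clause tuple $u(\omega)=(C_1,\dots,C_r)$. A \emph{label} of a clause tuple is a sequence $a=(a_1,\dots,a_r)$ in which $a_j\in\{\pm1\}^3$ satisfies $C_j$. Each tuple has $d=7^r$ labels. Put
\[
\chi_a(\omega)=\prod_{j=1}^r\prod_{l\in S_j}a_j[l].
\]
For each tuple $u$, let $T_uw$ be the $d\times Q$ matrix with rows
\[
(T_uw)[a]=\E\big[\chi_a(\omega)\,(\Pi w)(\omega)\ \big|\ u(\omega)=u\big].
\]
For a scalar function $w$, the same formula defines a vector $T_uw\in\F^d$.

\begin{lemma}\label{lem:map}
Let $u$ be a uniformly random clause tuple.
\begin{enumerate}
\item[(a)] For every $w$, $\E_u\|T_uw\|_F^2\le\|w\|_\Omega^2$.
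\item[(b)] In the yes case, there is $w:\Omega\to\{\pm1\}$ such that every $T_uw$ is a coordinate vector.
\item[(c)] In the no case, for every $w$, $\ \E_u\max_a\|(T_uw)[a]\|\le\big(\frac{3+\nu}4\big)^{r/2}\|w\|_\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $u$, the sets $S_j$ are independent and uniform, so the functions $\chi_a$ are orthonormal. Apply Bessel's inequality and $\|\Pi w\|_\Omega\le\|w\|_\Omega$.

(b) A satisfying assignment induces a label $a(u)$ for each $u$. Put $w(\omega)=\chi_{a(u(\omega))}(\omega)$. A shared triple contributes the factor $1$ if $S=\emptyset$, and otherwise the value of its variable. So $w$ is constant on classes, and $\Pi w=w$. By orthonormality, $T_uw$ is the coordinate vector of $a(u)$.

(c) Let $a(u)$ index a longest row of $T_uw$, and let $y_u\in\F^Q$ be a unit vector in its direction (arbitrary if the row is zero). Put $f(\omega)=\chi_{a(u)}(\omega)y_u$, where $u=u(\omega)$. The left side of (c) equals
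\[
\langle\Pi w,f\rangle_\Omega=\langle w,\Pi f\rangle_\Omega\le\|w\|_\Omega\|\Pi f\|_\Omega .
\]
Moreover $\|\Pi f\|_\Omega^2=\E\langle f(\omega),f(\omega')\rangle$, where $\omega$ is uniform and $\omega'$ is uniform in the class of $\omega$.

Let $I$ be the set of shared coordinates of $\omega$. Each $j$ belongs to $I$ independently with probability $1/4$. Outside $I$, the two points coincide. For $j\in I$, the pair $(C_j,i_j)$ is uniform, $(C_j',i_j')$ is a uniform occurrence of the same variable, and $|S_j|=|S_j'|$ is an independent fair bit.

Average over these bits first. They do not affect $a=a(u(\omega))$, $a'=a(u(\omega'))$ or the two unit vectors. The average produces the factor
\[
\prod_{j\in I}\frac{1+a_j[i_j]\,a'_j[i'_j]}2=\mathbf 1\{a_j[i_j]=a'_j[i'_j]\text{ for all }j\in I\},
\]
and the remaining factors have modulus at most $1$.

Now fix $I$ and all coordinates outside $I$. The displayed event is a win in $|I|$ parallel rounds of the game. Indeed, the first player knows $u(\omega)$ and answers with $a$. The second sees the variables, samples their occurrences $(C'_j,i'_j)$ privately, and answers with the values $a'_j[i'_j]$. Hence $\|\Pi f\|_\Omega^2\le\E\,\nu^{|I|}=((3+\nu)/4)^r$.
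\end{proof}

\begin{theorem}\label{thm:hard}
Let $\F=\R$ or $\C$, let $P$ and $Q$ satisfy \eqref{eq:range}, and fix $\epsilon>0$. Suppose that a randomized polynomial-time algorithm, on every instance of \eqref{P} with $M$ sufficiently large, returns a feasible solution of cost at most $(1-\epsilon)\rho\,v^{\rm P}$ with probability at least $2/3$. Then
\[
\mathrm{NP}\subseteq\mathrm{BPTIME}\big(2^{(\log n)^{O(1)}}\big).
\]
\end{theorem}
\begin{proof}
Decreasing $c$ preserves \eqref{eq:range}, so assume that $1/c$ is an integer. Given a formula with $n$ clauses, set $M=2^{\lceil\log_2n\rceil^{1/c}}$. Then $\ln n=O((\ln M)^c)$. By Lemma~\ref{lem:stable}, we can choose $r=\Theta(\ell)$ with
\[
\big((3+\nu)/4\big)^{r/2}\le L^{-16}.
\]
The number of antennas is $N=|\Omega|=(24n)^r=\exp(O(\sqrt{\ln M}))$. We identify a list of $Q$ beams with a function $w:\Omega\to\F^Q$. Its cost is $N\|w\|_\Omega^2$.

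For each of the $n^r$ tuples $u$, draw $n_0=\lfloor M/n^r\rfloor$ independent random sign vectors $x\in\F^d$. Each gives a user, whose channel is defined by
\[
h_{u,x}^Hv=x^TT_uv\qquad\text{for all }v\in\F^\Omega .
\]
Duplicate users until there are exactly $M$. Each channel is nonzero, because distinct points with the same clause tuple lie in distinct classes, which makes $T_u$ surjective. The channels have rational real and imaginary parts, and the construction takes time polynomial in $M$. The beams $w$ give user $(u,x)$ fewer than $P$ slots exactly when $T_uw$ misses $x$.

\medskip\noindent\textbf{The Yes Case.}
Use the function of Lemma~\ref{lem:map}(b) in $P$ slots, and zero in the others. Every user receives modulus $1$ in each active slot. Hence $v^{\rm P}\le NP$.

\medskip\noindent\textbf{The No Case.}
We have $\ln(dM/n_0)=O(\sqrt{\ln M})$. With probability at least $1-1/M$, the conclusion of Lemma~\ref{lem:sample}(a) holds for the samples of all tuples simultaneously. Assume this, and suppose that $\|w\|_\Omega^2\le(1-1/L)\Gamma^*$. Lemma~\ref{lem:map} and Markov's inequality give
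\[
\Prob_u\big(\|T_uw\|_F^2>\Gamma^*\big)\le1-\frac1L,\qquad
\Prob_u\big(\max_a\|(T_uw)[a]\|>L^{-14}\big)\le L^{14}L^{-16}\sqrt L<\frac1L .
\]
Some tuple $u$ avoids both events. The matrix $T_uw$ then misses one of the vectors sampled for $u$, so $w$ is infeasible. Therefore
\[
v^{\rm P}\ge N(1-1/L)\Gamma^*=(1-o(1))\rho NP .
\]

Run the assumed algorithm, and accept if it returns a feasible solution of cost at most $(1-\epsilon/2)\rho NP$. A constant-accuracy approximation of $\rho$ suffices for this test, and it can be computed from \eqref{eq:rho} by bisection. We accept with probability at least $2/3$ in the yes case and at most $1/M$ in the no case. The running time is $M^{O(1)}=2^{(\log n)^{O(1)}}$.
\end{proof}

The original model allows each user its own priority $P_i$. Suppose that $1\le P_i\le P=o(\ln M)$ and $Q/\ln M\to\infty$. Solve \eqref{SDP} with right sides $P_i$, and run S1--S3 with the common value $P$. The proof of Theorem~\ref{thm:alg}, with $s_k\ge t$ in place of $s_k\ge Pt$, gives the ratio $(1+o(1))\Gamma(1/M)=(\kappa+o(1))\ln M$. This class contains the instances with all $P_i=1$. By Theorem~\ref{thm:hard}, its threshold is therefore also $\kappa\ln M$.

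\section{Gaussian Channels}
The experiments of Xu and Hong (2014) use i.i.d.\ Gaussian channels, and the observed ratios are far below their worst-case bounds. In our range of parameters, such channels are asymptotically the worst case for the relaxation. This result needs no complexity assumption.

\begin{theorem}\label{thm:gauss}
Let $h_1,\dots,h_M$ be independent standard Gaussian vectors in $\F^N$, where $N/\ln M\to\infty$ and $\ln N=O(\sqrt{\ln M})$. With probability tending to one,
\[
v^{\rm SDP}=(1+o(1))P,\qquad v^{\rm P}=(1+o(1))P\rho .
\]
Consequently, the supremum of $v^{\rm P}/v^{\rm SDP}$ over all instances with $M$ users is $(1+o(1))\rho$.
\end{theorem}
\begin{proof}
By chi-square concentration and a union bound, with probability tending to one, $\|h_i\|^2=(1+o(1))N$ uniformly in $i$. The identity matrix multiplied by $P/\min_i\|h_i\|^2$ is feasible for \eqref{SDP}, so $v^{\rm SDP}\le(1+o(1))P$.

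Apply Lemma~\ref{lem:sample}(b) to the conjugates of the channels, with $d=N$, $n_0=M$ and $V=(w_1,\dots,w_Q)$. It gives $v^{\rm P}\ge(1-o(1))P\rho$. Theorem~\ref{thm:alg} gives $v^{\rm P}\le(1+o(1))\rho\,v^{\rm SDP}$ on every instance. These three inequalities imply all the claims.
\end{proof}

\section{Conclusion and Discussion}
Under \eqref{eq:range}, the quantity $\rho$ is asymptotically the ratio of Gaussian rounding, the SDP gap, and the computational threshold of \eqref{P}. For complex channels and $P=1$, the first $\log_2M$ slots reduce the worst-case ratio to $\ln M/(\ln2)^2$, and further slots do not improve it. A stronger tractable relaxation cannot improve it either, under the assumption of Theorem~\ref{thm:hard}. High priorities make the problem easier: the threshold is $e$ when $P/\ln M\to\infty$ and $Q\ge3P$.

Two limitations remain. First, the reduction is randomized and takes quasi-polynomial time, so we have not proved the threshold from P $\ne$ NP alone. Second, \eqref{eq:range} excludes a bounded number of spare slots, and we claim no sharp constant for the two-slot model.

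\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 501--555.
\item Blumer, A., A. Ehrenfeucht, D. Haussler, M. K. Warmuth. 1989. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 929--965.
\item Brascamp, H. J., E. H. Lieb. 1976. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.
\item Bri\"et, J., O. Regev, R. Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.} 13. arXiv:1412.4413.
\item Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 634--652.
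\item Guruswami, V., P. Raghavendra, R. Saket, Y. Wu. 2016. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12(1).
\item Haussler, D., E. Welzl. 1987. $\epsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 127--151.
\item Karnin, Z., E. Liberty, S. Lovett, R. Schwartz, O. Weinstein. 2011. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358.
\item Khot, S. 2001. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. \emph{Proc. 42nd IEEE FOCS}, 600--609.
\item Litvak, A. E., K. Tikhomirov. 2018. Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis. \emph{Ann. Appl. Probab.} 28. arXiv:1609.02126.
\item Luo, Z.-Q., N. D. Sidiropoulos, P. Tseng, S. Zhang. 2007. Approximation bounds for quadratic optimization with homogeneous quadratic constraints. \emph{SIAM J. Optim.} 18, 1--28.
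\item Raz, R. 1998. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 763--803.
\item Royen, T. 2014. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\item \v Sid\'ak, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\item Sidiropoulos, N. D., T. N. Davidson, Z.-Q. Luo. 2006. Transmit beamforming for physical-layer multicasting. \emph{IEEE Trans. Signal Process.} 54, 2239--2251.
\item Wu, S. X., W.-K. Ma, A. M.-C. So. 2013. Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding. arXiv:1305.2123.
\item Xu, Z., M. Hong. 2014. Semidefinite relaxation for two mixed binary quadratically constrained quadratic programs: Algorithms and approximation bounds. arXiv:1403.3998.
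\item Xu, Z., M. Hong, Z.-Q. Luo. 2013. Semidefinite approximation for mixed binary quadratically constrained quadratic programs. arXiv:1302.4527.
\item Zhou, L., Z. Xu, W. Jiang, W. Luo. 2017. Joint multicast beamforming and user scheduling in large-scale antenna systems. arXiv:1707.03641.
\end{list}

\end{document}
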